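\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\date{}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\error}{\varepsilon}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\hess}{\mathbf{H}}
\newcommand{\xmass}{\bfx^\bullet}
\newcommand{\vmass}{v^\bullet}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\begin{flushleft}
{\Large
\textbf{A convexity proof that synchronization protects from noise}
}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Cells that are noisy in isolation can behave precisely once they are
coupled. Tabareau, Slotine and Pham explained this for a balanced
network of $n$ identical nonlinear systems driven by independent white
noises of intensity $\sigma$. Suppose that $\|\hess\|$ bounds the
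Hessians of the dynamics from both sides, and that $\rho$ bounds the
expected sum of squared distances between the elements. Then the
spatial mean obeys the noise-free equation up to a perturbation of
size $\rho\|\hess\|/(2n^2)+\sigma/\sqrt n$. If the dynamics is also
robust to small perturbations, the mean and every element synchronized
with it approach the noise-free trajectory as $n\to\infty$ and
$\rho/n^2\to0$. We prove this theorem, with the same constant, by one
application of Jensen's inequality in place of the Taylor expansions
of earlier proofs. We also treat its main example, the all-to-all
FitzHugh-Nagumo network with strong coupling and bounded initial
states. There, It\^o's formula replaces an approximate diagonalization
and gives both the synchronization bound and, on bounded time
intervals, protection from noise with no robustness assumption.

\section*{Author Summary}

Averaging many noisy copies of a linear system removes the noise and
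keeps the signal. With nonlinear systems the average can be biased,
because the average response of the cells differs from the response of
an average cell. When the curvature of the response is bounded, this
bias is at most a constant times the spread of the population, and
synchronization makes the spread small. We obtain this known fact from
a simple observation: a response of bounded curvature, subtracted from
a steep enough parabola, leaves a convex function. The usual inequality
for averages of convex functions is then exactly the required bound.

\section*{Introduction}

Noise is present at every level of the nervous system \citep{FSW08},
and yet populations of cells produce accurate rhythms. Gains in
precision of order $\sqrt n$ have been reported for clusters of $n$
heart cells \citep{CD79} and for models of circadian clocks
\citep{Enr80}, and the effect has been analyzed for weakly coupled
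oscillators \citep{NTS01}. Tabareau, Slotine and Pham \citep{TSP10}
gave an explanation that covers nonlinear dynamics and noise of any
intensity: the mean of a large synchronized network is a small
perturbation of a single noise-free system.

Their proof rests on an estimate of the difference between the mean of
the vector field and its value at the mean. It expands each coordinate
of the field, at each element, with an integral remainder. It then
cancels the linear terms, bounds the remainders and recombines the
coordinates. The later versions known to us \citep{RS10,BS20} follow
the same procedure.

In this article, we obtain the estimate as Jensen's inequality for a
single convex function. The device is classical for functions of one
variable, where it proves H\"older's defect formula
\citep{Hol89,Ste04}. We also replace the longest argument of
\citep{TSP10}, the analysis of all-to-all FitzHugh-Nagumo (FN)
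networks, by a direct computation, valid for strong coupling and
bounded initial states.

Two points in the wording of \citep{TSP10} need care. The bound on the
Hessians must be two-sided, which is how the original proof uses it.
The conclusion about individual elements holds for \emph{synchronized}
elements, as the last line of that proof says. These are all but a
vanishing fraction of the network, and all of it when the elements are
exchangeable. We show by examples that the statement is false if either
point is dropped.

\section*{Results}

\subsection*{General analytical result}

The network consists of $n$ states $\bfx_i\in\R^d$ that solve
\begin{equation}
  \label{eq:main}
  d\bfx_i=\Big(\bff(\bfx_i,t)+\sum_{j\neq i}\bfK_{ji}(\bfx_j-\bfx_i)\Big)dt
  +\sigma\,dW_i,\qquad i=1,\dots,n,
\end{equation}
on a time interval $J$, equal to $[0,T]$ or $[0,\infty)$. The field
$\bff=(f_1,\dots,f_d)^T$ is twice continuously differentiable in
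$\bfx$, and the $\bfK_{ji}$ are $d\times d$ matrices. The $W_i$ are
independent standard Wiener processes in $\R^d$, or in one fixed
subspace if only some variables are noisy. As $n$ grows, $\bff$ and
$\sigma$ stay fixed and the couplings may change. We write
$\xmass=\frac1n\sum_i\bfx_i$ for the spatial mean, and $\bfy$ for the
noise-free trajectory
\[
\dot\bfy=\bff(\bfy,t),\qquad \bfy(0)=\xmass(0).
\]
The hypotheses are those of \citep{TSP10}.

\begin{description}
\item[(H1)] \emph{Balance.} For every $i$,
  $\sum_j\bfK_{ji}=\sum_j\bfK_{ij}$.

\item[(H2)] \emph{Bounded nonlinearity.} At all points and times, the
  eigenvalues of the Hessian $\hess_j$ of each $f_j$ have absolute
  value at most $\|\hess\|/\sqrt d$, where $\|\hess\|$ is a constant.

\item[(H3)] \emph{Robustness.} In an equation
  \[
  d\bfx=(\bff(\bfx,t)+\error)\,dt+s\,dW,
  \]
  with $\error$ an adapted process, $s\ge0$ a constant and $W$ a
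  standard Wiener process, call $\sup_{t\in J}\E\|\error(t)\|+s$ the
  \emph{size} of the perturbation. When the size tends to zero, so does
  the difference between $\bfx$ and the noise-free solution with the
  same initial state.

\item[(H4)] \emph{Synchronization.} For all $t\in J$,
  \[
  \E\sum_{i<j}\|\bfx_i-\bfx_j\|^2\le\rho .
  \]
\end{description}
The mode of convergence in (H3) is left open in \citep{TSP10}. Any mode
that implies convergence in probability at each time may be used here.
In (H4), time is counted from the end of the transients. Alternatively,
one may keep them in a time-dependent $\rho$, since the estimates below
are proved at each time separately.

Put $\delta_i(t)=\E\|\bfx_i(t)-\xmass(t)\|^2$. We call an element
\emph{synchronized} at time $t$ if $\delta_i(t)\to0$ as $n\to\infty$.

\paragraph{Theorem 1.}
{\itshape Assume (H1), (H2) and (H4).
\begin{enumerate}
\item[(i)] For a standard Wiener process $W$, the mean satisfies
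  \begin{equation}
    \label{eq:mean}
    d\xmass=(\bff(\xmass,t)+\error)\,dt+\frac{\sigma}{\sqrt n}\,dW,
  \end{equation}
  with $\E\|\error\|\le\rho\|\hess\|/(2n^2)$. The perturbation thus has
  size at most
  \begin{equation}
    \label{eq:size}
    \frac{\rho\|\hess\|}{2n^2}+\frac{\sigma}{\sqrt n}.
  \end{equation}
\item[(ii)] At every time, $\frac1n\sum_i\delta_i\le\rho/n^2$.
\item[(iii)] Assume also (H3), and let $n\to\infty$ and
  $\rho/n^2\to0$. Then $\xmass-\bfy\to0$ in the sense of (H3). For
  every element synchronized at time $t$, $\bfx_i(t)-\bfy(t)\to0$ in
  probability, and also in mean or in mean square if (H3) holds in that
  sense.
\end{enumerate}}

By (ii), the fraction of elements with $\delta_i(t)>\eta$ is at most
$\rho/(\eta n^2)$, for any $\eta>0$. If the elements are exchangeable,
then $\delta_i\le\rho/n^2$ for every $i$, so (iii) covers all of them.
It also covers all of them if $\rho/n\to0$, because
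$\delta_i\le\rho/n$. For a field that is affine in $\bfx$ we may take
$\|\hess\|=0$, and only the term $\sigma/\sqrt n$ remains.

On a bounded interval, the two terms of (\ref{eq:size}) bound the
trajectory itself, and (H3) is not needed. Set
\[
\Delta_T=\min\Big(1,\ \sup_{t\le T}\|\xmass(t)-\bfy(t)\|\Big).
\]

\paragraph{Corollary.}
{\itshape Assume (H1), (H2) and (H4) on $[0,T]$. Suppose that $\bfy$
exists on $[0,T]$ and that, for a constant $L$ and all $t\le T$, the
map $\bff(\cdot,t)$ is $L$-Lipschitz on the closed unit ball around
$\bfy(t)$. Then
\[
\E\,\Delta_T\le e^{LT}\left(T\,\frac{\rho\|\hess\|}{2n^2}
+2\sqrt{dT}\,\frac{\sigma}{\sqrt n}\right).
\]}

Both statements are proved in {\bf Methods}.

\subsection*{Synchronization in networks of noisy FN oscillators}

The main example of \citep{TSP10} has $\bfx_i=(v_i,w_i)^T$ and
\begin{equation}
  \label{eq:FN}
  \left\{
  \begin{array}{rcl}
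    dv_i&=&\big(c\,(v_i-\frac13v_i^3+w_i+I)+k(\vmass-v_i)\big)\,dt+\sigma\,dW_i\\[2pt]
    dw_i&=&-\frac1c(v_i-a+bw_i)\,dt,
  \end{array}
  \right.
\end{equation}
where $a,I$ are real constants and $b,c,\sigma>0$. This is an
all-to-all network with weights $k/n$, so it satisfies (H1). Theorem~1
does not apply to it as it stands: the cubic has an unbounded second
derivative, and (H3) is left unproved in \citep{TSP10}. The next result
needs neither hypothesis.

Let the initial states be independent of the noise and have norm at
most $R$. Let $D$ be a constant that bounds all the quantities
$(v_i-v_j)^2+c^2(w_i-w_j)^2$ at time $0$, and put
\[
M=\max\Big(D,\frac{c\sigma^2}{b}\Big),\qquad
k_0=4c+\frac bc+\frac{2M}{\sigma^2}.
\]
Constants $C$ depend only on $a,b,c,I,\sigma,R$ and $D$. Constants
$C_T$ may also depend on $T$.

\paragraph{Theorem 2.}
{\itshape For the network (\ref{eq:FN}) with these initial states and
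$k\ge k_0$, and for all $i,j$, $t\ge0$ and $T>0$,
\begin{align}
  \E(v_i-v_j)^2&\le De^{-3kt/2}+\frac{2\sigma^2}{k},\label{eq:v}\\
  \E\|\bfx_i-\bfx_j\|^2&\le C\Big(e^{-bt/c}+\frac1k\Big),\label{eq:x}\\
  \E\,\Delta_T&\le C_T\Big(\frac1k+\frac1{\sqrt n}\Big).\label{eq:FNmean}
\end{align}
Consequently, for every oscillator and every $t\le T$,
\begin{equation}
  \label{eq:FNeach}
  \E\min\big(1,\|\bfx_i(t)-\bfy(t)\|\big)\le
  Ce^{-bt/(2c)}+C_T\Big(\frac1{\sqrt k}+\frac1{\sqrt n}\Big).
\end{equation}}

Summing (\ref{eq:v}) over $i<j$ gives the bound $n(n-1)\sigma^2/k$ of
\citep{TSP10}, plus a transient of rate $3k/2$. Inequality
(\ref{eq:x}) gives (H4) for the full state, with $\rho=Cn^2/k$ after
transients. The simulations in \citep{TSP10} use $b=0.2$, $c=30$,
$\sigma=10$ and $k=1000$. For these values $k_0<421$ whenever
$D\le15000$.

\subsection*{An extension and two examples}

\paragraph{The exact condition on the nonlinearity.}
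The proof of Theorem~1 uses (H2) only to know that
\begin{equation}
  \label{eq:g}
  g(\bfx)=\frac{\|\hess\|}{2}\|\bfx\|^2-\bfu^T\bff(\bfx,t)
\end{equation}
is convex for every unit vector $\bfu$ and every $t$. The theorem
therefore holds under this weaker condition, which involves no
derivatives and no choice of coordinates. For
$\bff(\bfx)=(\sin x_1,\dots,\sin x_d)^T$ it allows $\|\hess\|=1$,
whereas (H2) requires $\sqrt d$. For continuous $\bff$ the condition is
also necessary for the key inequality (\ref{eq:key}) below to hold for
all configurations. Indeed, the case $n=2$ of that inequality says that
each $g$ is midpoint convex.

\paragraph{An element left out.}
Take $d=1$, $f(x)=-x$ and zero initial states. Leave element~$1$
uncoupled and join all other pairs with weight $1$. Then (H1)--(H3)
hold. The drift matrix is symmetric with eigenvalues at most $-1$, so
each $x_i$ is centered with variance at most $\sigma^2/2$. For
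$i,j\ge2$, the difference $x_i-x_j$ is an Ornstein-Uhlenbeck process of
rate $n$, with variance at most $\sigma^2/n$. Hence (H4) holds with
$\rho=2n\sigma^2$, and $\rho/n^2\to0$. But $y=0$, while $x_1(t)$ has
variance $\sigma^2(1-e^{-2t})/2$ for every $n$. The hypotheses thus do
not protect every element of an arbitrary network.

\paragraph{A one-sided Hessian bound.}
Take $\bfx=(r,z)^T$ and $\bff=(-r,\,-z-r^2)^T$. Both Hessians have
largest eigenvalue $0$, so a bound from above alone would allow
$\|\hess\|=0$. Start from zero, and couple both variables all-to-all
with weights $k/n$, where $k=n^{1/4}$. The $r_i$ are centered Gaussian
with variance
\[
\frac{\sigma^2}{2n}\big(1-e^{-2t}\big)
+\Big(1-\frac1n\Big)\frac{\sigma^2}{2(k+1)}\big(1-e^{-2(k+1)t}\big).
\]
Differences between elements are damped at rate $k+1$, and are driven
by the noise and by terms $r_i^2-r_j^2$ of bounded mean square. So
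$\rho/n^2=O(1/k)$. However, $\bfy=0$, while
\[
\E z^\bullet(1)=-\int_0^1e^{-(1-t)}\,\E r_1(t)^2\,dt
\]
has magnitude of order $1/k=n^{-1/4}$. This is much larger than the
value $\sigma n^{-1/2}$ that (\ref{eq:size}) would give.

\section*{Discussion}

The statement of Theorem~1 and the plan of its proof are due to
\citep{TSP10}: average the equations, bound the bias by the spread, and
invoke robustness. That proof was already short, and its one
substantial computation was the bound on the bias. We have removed this
computation. No Jacobian or remainder appears, and the coordinates are
never estimated separately. What is left is the variance identity and
the definition of convexity. The idea of subtracting a function from a
parabola before applying Jensen's inequality is not ours. It is the
proof of H\"older's formula \citep{Hol89} given by Steele
\citep[Chapter~6]{Ste04}. We apply it to the scalar function
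$\bfu^T\bff$.

The saving is larger for FN networks. The argument of \citep{TSP10}
introduces auxiliary systems, diagonalizes a state-dependent matrix
approximately, applies a stochastic contraction theorem and inverts the
change of variables, again approximately. We use only It\^o's formula
for the difference of two oscillators. The sign of the cubic term and a
diagonal quadratic form were already exploited in \citep{WS05} and, with
noise, in \citep{PTS09}. On its own, that form gives a bound that does
not vanish as $k\to\infty$. The additional step here is to insert this
crude bound into the voltage equation.

Related results have been proved by other methods. Bossy, Fontbona and
Olivero \citep{BFO19} show that strongly coupled Hodgkin-Huxley neurons
synchronize and follow a deterministic neuron over time windows, up to
errors controlled by the channel noise. Qui\~ninao and Touboul
\citep{QT18} and Blaustein \citep{Bla22} study the concentration of
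mean-field FN equations under strong coupling. Theorem~2 concerns the
finite network, with noise of any fixed intensity.

The trajectory bounds of the Corollary and of Theorem~2 are restricted
to bounded time intervals. For an oscillator one expects the residual
noise to make the phase drift, so a bound for all times would have to
allow a change of phase. We do not prove such a bound.

\section*{Methods}

\subsection*{Proof of the general analytical result}

\paragraph{Proof of Theorem 1.}
Let a bar denote the average over $i$. Expanding the squares gives the
variance identity
\[
S:=\overline{\|\bfx_i\|^2}-\|\xmass\|^2
=\overline{\|\bfx_i-\xmass\|^2}
=\frac1{n^2}\sum_{i<j}\|\bfx_i-\bfx_j\|^2 .
\]
Thus (H4) says that $\E S\le\rho/n^2$, which is (ii).

Average the equations (\ref{eq:main}). The couplings cancel by (H1), so
(\ref{eq:mean}) holds with
\[
\error=\overline{\bff(\bfx_i,t)}-\bff(\xmass,t),\qquad
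W=\frac1{\sqrt n}\sum_iW_i .
\]
For a unit vector $\bfu$ we have $\sum_j|u_j|\le\sqrt d$. By (H2), the
function $g$ of (\ref{eq:g}) then has a positive semidefinite Hessian
$\|\hess\|\,\mathrm{Id}-\sum_ju_j\hess_j$, so it is convex. Jensen's
inequality reads
\[
0\le\overline{g(\bfx_i)}-g(\xmass)=\frac{\|\hess\|}{2}\,S-\bfu^T\error .
\]
This holds for every configuration and every unit $\bfu$, so
\begin{equation}
  \label{eq:key}
  \|\error\|\le\frac{\|\hess\|}{2}\,S .
\end{equation}
Taking expectations gives (i). In the limit of (iii), the size
(\ref{eq:size}) tends to zero, so $\xmass-\bfy\to0$ by (H3). For a
synchronized element, add $\bfx_i-\xmass$, which tends to zero in mean
square. \qed

\paragraph{Proof of the Corollary.}
Let $\tau$ be the first time at which $\|\xmass-\bfy\|=1$, or $T$ if
this does not happen in $[0,T]$. By continuity,
$\Delta_T=\sup_{t\le\tau}\|\xmass-\bfy\|$. For $t\le\tau$, equation
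(\ref{eq:mean}) gives
\[
\|\xmass(t)-\bfy(t)\|\le L\int_0^t\|\xmass-\bfy\|\,ds
+\int_0^\tau\|\error\|\,ds+\frac{\sigma}{\sqrt n}\sup_{s\le T}\|W(s)\|.
\]
Gr\"onwall's lemma and Doob's inequality
$\E\sup_{s\le T}\|W(s)\|^2\le4dT$ yield
\begin{equation}
  \label{eq:gronwall}
  \E\,\Delta_T\le e^{LT}\left(\E\int_0^\tau\|\error\|\,ds
  +2\sqrt{dT}\,\frac{\sigma}{\sqrt n}\right).
\end{equation}
So far only (H1) and the Lipschitz bound have been used. Now insert the
bound on $\E\|\error\|$ from Theorem~1(i). \qed

\subsection*{FN oscillators in an all-to-all network}

We prove Theorem~2. We use the following standard fact
\citep[Chapter~2]{Mao07}. A stochastic differential equation with
bounded initial state, constant diffusion matrix and locally Lipschitz
drift $F$, such that $X^TF(X)$ is at most a constant times
$1+\|X\|^2$, has a unique global solution. All moments of this solution
are bounded on bounded time intervals. This applies to (\ref{eq:FN}),
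whose drift is affine apart from the terms $-cv_i^3/3$. The stochastic
integrals below therefore have mean zero.

\paragraph{A pair of oscillators.}
Fix $i\ne j$, and put $p=v_i-v_j$, $q=c(w_i-w_j)$ and $\beta=b/c$. The
common signal $\vmass$ drops out of the difference, leaving
\[
dp=\big(-(k-c+h)p+q\big)\,dt+\sqrt2\,\sigma\,dB,\qquad
dq=-(p+\beta q)\,dt .
\]
Here $B=(W_i-W_j)/\sqrt2$ is a standard Wiener process and
$h=\frac c3(v_i^2+v_iv_j+v_j^2)\ge0$. By It\^o's formula,
\begin{align}
  d(p^2)&=\big(-2(k-c+h)p^2+2pq+2\sigma^2\big)\,dt+2\sqrt2\,\sigma p\,dB,
  \label{eq:p2}\\
  d(q^2)&=\big(-2pq-2\beta q^2\big)\,dt.\label{eq:q2}
\end{align}
In $U=p^2+q^2$ the cross terms cancel. Since $k-c\ge\beta$, we get
$\frac{d}{dt}\E U\le-2\beta\,\E U+2\sigma^2$, and so $\E U\le M$ at all
times.

Now use $2pq\le(M/\sigma^2)p^2+(\sigma^2/M)q^2$ and $\E q^2\le M$ in
(\ref{eq:p2}). As $k\ge k_0$,
\[
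\frac{d}{dt}\E p^2\le-\Big(2k-2c-\frac M{\sigma^2}\Big)\E p^2+3\sigma^2
\le-\frac{3k}2\,\E p^2+3\sigma^2 ,
\]
which gives (\ref{eq:v}). From (\ref{eq:q2}) we have
$\frac{d}{dt}\E q^2\le-\beta\,\E q^2+\E p^2/\beta$. Together with
(\ref{eq:v}), this yields
\[
\E q^2\le De^{-\beta t}+\frac{2D}{3\beta k}+\frac{2\sigma^2}{\beta^2k},
\]
and (\ref{eq:x}) follows.

\paragraph{The whole network.}
To handle the cubic we need a fourth moment. By (\ref{eq:p2}) and
(\ref{eq:q2}), the drift of $U^2$ is at most
\[
2U\big(-2(k-c)p^2+2\sigma^2\big)+8\sigma^2p^2\le-3kp^4+12\sigma^2U,
\]
where we used $k\ge4c$. Hence
$3k\int_0^T\E p^4\,dt\le D^2+12\sigma^2MT$. With (\ref{eq:v}), this
gives $\int_0^T\E(p^2+p^4)\,dt\le C_T/k$ for every pair. The deviation
$\xi_i=v_i-\vmass$ is the average over $j$ of the differences
$v_i-v_j$, so by convexity
\begin{equation}
  \label{eq:xi}
  \int_0^T\E(\xi_i^2+\xi_i^4)\,dt\le\frac{C_T}{k}.
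\end{equation}

The noise-free trajectory satisfies
$\frac{d}{dt}\|\bfy\|^2\le C(1+\|\bfy\|^2)$, so $\|\bfy\|\le C_T$ on
$[0,T]$. Thus (\ref{eq:gronwall}) applies with $L\le C_T$. Only the
cubic contributes to $\error$, and since $\overline{\xi_i}=0$,
\[
\|\error\|=\frac c3\,\Big|\overline{v_i^3}-(\vmass)^3\Big|
=\frac c3\,\Big|3\vmass\,\overline{\xi_i^2}+\overline{\xi_i^3}\Big| .
\]
Up to time $\tau$ we have $|\vmass|\le\|\bfy\|+1$, and therefore
$\|\error\|\le C_T\,\overline{(\xi_i^2+\xi_i^4)}$. Inserting
(\ref{eq:xi}) into (\ref{eq:gronwall}) proves (\ref{eq:FNmean}).

Finally, $\delta_i\le\frac1n\sum_j\E\|\bfx_i-\bfx_j\|^2$ by convexity,
and for $t\le T$,
\[
\E\min\big(1,\|\bfx_i(t)-\bfy(t)\|\big)\le\sqrt{\delta_i(t)}+\E\,\Delta_T .
\]
So (\ref{eq:FNeach}) follows from (\ref{eq:x}) and (\ref{eq:FNmean}).
\qed

\end{document}
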